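# FORGET TARGETS FROM EXACT SAMPLE-WISE LIKELIHOODS: A CUBE-ROOT BARRIER AND A CRITICAL FEATURE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent method for unlearning under an uncertain forget set gives each sample a forget target, a similarity-weighted average of predictions on other samples. Its error is $O(\beta)$, for a variance parameter $\beta$, when the likelihoods are exact *conditional on that sample being forgotten*. A detector, however, reports only one likelihood per sample. We study what any estimator can achieve from exact marginal likelihoods, with error averaged over forgotten samples. We assume $N$ samples, at most $V$ forgotten in expectation, a membership covariance at most $\kappa$ times its diagonal, and retained similarity weight at least a small constant times $N$. Here $2\le\kappa\le V\le N$ and $\beta=\kappa V/N^2$. (i) In feature dimension $d\ge\log_2N+2$, the minimax error is $\min\{V,\sqrt{\kappa N}\}/N$ up to logarithmic factors. This rate reaches $\beta^{1/3}$, even when the variance assumption of the existing guarantee also holds. (ii) For every fixed $d\ge3$ and fixed number of classes, we determine the minimax error up to constants. For $V$ proportional to $N$, it is $\beta$ when $d\le4$, $\beta\log(2/\beta)$ when $d=5$, and $\beta^{(d+1)/(2d-4)}$ when $d\ge6$. The existing target attains all of our upper bounds. The main hard instances forget a random code or lattice together with its dual.

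## 1 INTRODUCTION

A trained model may have to forget samples that nobody can list exactly. For example, a poisoning detector may flag thousands of images without establishing which ones an attacker inserted. Machine unlearning (Cao & Yang, 2015) must then work from probabilities. The underlying events need not be independent, because one attacker or one faulty annotator can be responsible for many samples.

Anonymous (2026) address uncertain forget sets with Uncertainty-Aware Distributional Unlearning (UADU). Its Likelihood-Conditioned Unlearning Objective (LCUO) builds a forget target for sample $i$ by averaging predictions on the other samples. The weights are retention likelihoods multiplied by rectified cosine similarities. Their Theorem 4.3 bounds the target error by $\sqrt2\epsilon_i+2\sqrt2\beta_i$, where $\epsilon_i$ measures likelihood mismatch and $\beta_i$ is a normalized variance. They also show that $O(\beta_i)$ is worst-case optimal when $\epsilon_i=0$.

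The mismatch, however, is measured after conditioning on forgetting $i$, whereas the algorithm uses the same likelihoods for every $i$. Even a detector that reports the true marginal probabilities has $\epsilon_i=0$ for all $i$ only if every pair with positive similarity is independent. Under dependence, forgetting $i$ carries information about which of its references remain. We call the resulting error the *conditioning bias*.

Two questions follow. Can this bias be large for a typical forgotten sample, given that all samples share one covariance budget? Can a different target remove it? We answer them in two regimes, assuming bounded covariance and retained similarity weight of order $N$.

(i) *High dimension.* The minimax error can be of order $\beta^{1/3}$, up to logarithms, and is never larger. This exceeds even the standard deviation of the random target, which is $O(\beta^{1/2})$. On the same hard instances, pairwise likelihoods give error $O(\beta)$.

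(ii) *Fixed dimension.* The similarity matrix has enough low-rank structure to cancel part of the bias. The cancellation changes character at dimension five. Above that dimension there are two regimes, depending on the size of the forget set.

We make three contributions:

- We show that the $O(\beta)$ rate cannot be obtained from exact marginal likelihoods by any estimator. For $d\ge\log_2N+2$, our upper and lower bounds differ by the square root of a logarithm.
- For every fixed $d\ge3$ and fixed number of classes, we determine the minimax error up to constants, jointly in $N$, $V$ and $\kappa\ge2$. The LCUO target is optimal throughout.
- We construct sparse forget sets with bounded covariance from a random lattice and its dual. They match an upper bound that uses the nonnegativity of pair probabilities as well as the covariance bound.

## 2 RELATED WORKS

### 2.1 Machine Unlearning with Incomplete Information

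Corrective unlearning considers forget sets of which only a part is identified (Goel et al., 2024). Recent lower bounds treat a known forget set with limited access to the retained data (Xie et al., 2026; Radić et al., 2026; Cheng et al., 2026). In our setting all data are available, and only membership is uncertain.

The closest result is Theorem 4.3 of Anonymous (2026). Its lower bound is $\Omega(\beta_i)$ for a single sample, with the conditional likelihoods given. That theorem is consistent with ours, since the conditioning bias is contained in its $\epsilon_i$ term. We reuse its expansion of the random normalizer and its two-point method. We know of no earlier minimax analysis of the conditioning bias.

### 2.2 Rectified Kernels and Correlated Sets

The exponent $1/2+3/(2m)$ governs the approximation of zonoids by zonotopes on the sphere $S^m$ (Bourgain et al., 1989; Matoušek, 1996; Siegel, 2023). It reappears here for large forget sets, with $m=d-2$. From this literature we borrow spherical harmonics for lower bounds, and small cells crossed by few hyperplanes for upper bounds. Our covariance condition is a form of spectral independence (Anari et al., 2020). Controlling a residual by a nonnegative envelope follows the sandwiching idea of Bazzi (2009).

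The constructions also have precedents. We obtain prescribed sign correlations by the sine transformation of Krivine (1979). Two families coupled through a Fourier kernel occur in Forrelation (Aaronson, 2010). Random affine lattices are known to have Poisson two-point statistics (see El-Baz et al., 2015), and Strömbergsson & Södergren (2022) compute joint mean values over a lattice and its dual. Our choice of lattice scale was suggested by the extremal examples for Falconer's incidence estimate (Iosevich & Senger, 2016).

## 3 PROBLEM FORMULATION

There are $N\ge4$ samples and at most $K$ classes, where $K\ge2$. Sample $i$ has a unit feature $h_i\in\mathbb R^d$, a label $y_i$, and a predicted probability vector $\mathbf q_i$. As in LCUO, project $h_i$ orthogonally to the classifier weight of class $y_i$, assume the result is nonzero, and normalize it to obtain $h_i^\perp$. The similarities are $s_{ij}=[\langle h_i^\perp,h_j\rangle]_+$.

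Let $F\in\{0,1\}^N$ indicate the random forget set. Write $p_i=\mathbb EF_i$, $\sigma=\sum_ip_i$ and $\Sigma=\operatorname{Cov}(F)$. The LCUO target and the average over the references actually retained are

$$\mathbf q_i^{\rm f}=\frac{\sum_{j\ne i}s_{ij}(1-p_j)\mathbf q_j}{Z_i},\qquad \mathbf Q_i=\frac{\sum_{j\ne i}s_{ij}(1-F_j)\mathbf q_j}{\sum_{j\ne i}s_{ij}(1-F_j)},\tag{1}$$

where $Z_i=\sum_{j\ne i}s_{ij}(1-p_j)$. We set $\mathbf Q_i=\mathbf q_i$ if its denominator vanishes. Following Anonymous (2026), the quantity to estimate is $\bar{\mathbf q}_i=\mathbb E[\mathbf Q_i\mid F_i=1]$.

With $\pi_{j|i}=\mathbb P(F_j=0\mid F_i=1)$, the parameters of the existing guarantee are

$$\epsilon_i=\frac{\sum_{j\ne i}s_{ij}|\Sigma_{ij}|}{p_iZ_i},\qquad \beta_i=\frac{\kappa_i\sum_{j\ne i}s_{ij}^2\pi_{j|i}(1-\pi_{j|i})}{\big(\sum_{j\ne i}s_{ij}\pi_{j|i}\big)^2}.\tag{2}$$

Here the covariance given $F_i=1$ is at most $\kappa_i$ times its diagonal, in the positive semidefinite order. We have rewritten $\epsilon_i$ using $1-p_j-\pi_{j|i}=\Sigma_{ij}/p_i$.

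An estimator sees the data, the model and the exact marginals $p$. It may be randomized and computationally unbounded. Its error is

$$\mathcal E(\widehat{\mathbf q})=\frac1\sigma\sum_{i:\,p_i>0}p_i\,\mathbb E\|\widehat{\mathbf q}_i-\bar{\mathbf q}_i\|_2.\tag{3}$$

This weighting matches LCUO, in which the forget target of sample $i$ enters with coefficient $p_i$.

## 4 METHODS

We first reduce the error to a linear function of $\Sigma$. Up to terms contributing $O(\kappa/N)$ to Equation (3), Lemma A.1 gives

$$p_i(\bar{\mathbf q}_i-\mathbf q_i^{\rm f})\approx\mathbf L_i:=-\frac1{Z_i}\sum_{j\ne i}\Sigma_{ij}s_{ij}(\mathbf q_j-\mathbf q_i^{\rm f}).\tag{4}$$

The question is therefore how strongly the covariance of a random set can align with the similarity matrix. Section 4.1 treats high-dimensional features, and Section 4.2 treats each fixed dimension.

### 4.1 Conditioning Bias in High Dimension

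Throughout, $2\le\kappa\le V\le N$ and $\rho>0$. The first assumption excludes errors caused merely by a shortage of references. The second limits dependence.

**Assumption 4.1** (Reference weight and forget set size)**.** We have $0<\sigma\le V$, and $Z_i\ge\rho N$ whenever $p_i>0$.

**Assumption 4.2** (Bounded covariance)**.** We have $\Sigma\preceq\kappa\operatorname{diag}(p_i(1-p_i))$.

Let $\mathcal E^*$ be the infimum over estimators of the worst-case error under these assumptions. Define

$$\beta=\frac{\kappa V}{N^2},\qquad W=\min\Big\{\frac V\kappa,\sqrt{\frac N\kappa}\Big\}.$$

We call an instance *conditionally regular* if the same bounds survive conditioning. That is, given $F_i=1$ for any $i$ with $p_i>0$, the covariance is at most $\kappa$ times its diagonal, at most $V$ samples are forgotten in expectation, and $\sum_{j\ne i}s_{ij}\pi_{j|i}\ge\rho N$. Such instances satisfy the assumptions of Anonymous (2026) with $\beta_i\le\beta/\rho^2$ for every such $i$.

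**Theorem 4.3** (Cube-root barrier)**.** *Under Assumptions 4.1 and 4.2, for all $d$ and $K$,*

$$\mathcal E(\mathbf q^{\rm f})\le\frac{C}{\rho^2}\cdot\frac\kappa N\cdot\frac{W}{\log(2W)}.$$

*If $d\ge\log_2N+2$ and $\rho\le1/20$, then*

$$\mathcal E^*\ge c\cdot\frac\kappa N\cdot\frac{W}{\log^{3/2}(2W)}.$$

*The constants $c,C>0$ are absolute. The lower bound holds on conditionally regular instances with two classes.*

Since $W^3\le VN/\kappa^2$, we have $\kappa W/N\le\beta^{1/3}$, with equality at $V=\sqrt{\kappa N}$. Thus $1/3$ is the best exponent of $\beta$ in a dimension-free guarantee.

The hard instance indexes each class by binary vectors. It forgets part of a random linear code in one class and part of the dual code in the other. Within a class, memberships are almost uncorrelated. Yet forgetting $x$ reveals that every forgotten $y$ in the other class has even overlap with $x$, and the kink of the rectifier detects this parity. Appendix A.3 gives the proof.

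### 4.2 Conditioning Bias in Fixed Dimension

The code construction needs logarithmically many coordinates. In fixed dimension, the rectifier is linear on most of each small region, which forces cancellation in Equation (4). Define

$$\Gamma_d=\begin{cases}1,&d\in\{3,4\},\\[2pt] \log(2V/\kappa),&d=5,\\[2pt] \min\Big\{(N/\kappa)^{\frac{d-5}{2d-4}},\ (V/\kappa)^{\frac{d-5}{d-1}}\Big\},&d\ge6.\end{cases}\tag{5}$$

**Theorem 4.4** (Minimax error in fixed dimension)**.** *Fix $d\ge3$, $K\ge2$ and $0<\rho\le1/(12d)$. Under Assumptions 4.1 and 4.2,*

$$\mathcal E^*\asymp\frac\kappa N\,\Gamma_d,$$

*with constants depending only on $d,K,\rho$. The LCUO target attains the upper bound. For $d\le5$, the lower bound holds on conditionally regular instances. For $d\ge6$, such instances force error at least $c(\kappa/N)(V/\kappa)^{(d-5)/(2d-4)}$, which matches when $V\asymp N$.*

The two terms for $d\ge6$ have different causes. The first reflects the trace of the normalized covariance, which is at most $N$. The second reflects the inequality $\Sigma_{ij}\ge-p_ip_j$, which becomes restrictive when forgetting is rare. They cross at $V/\kappa=(N/\kappa)^{(d-1)/(2d-4)}$.

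A single construction attains both terms. It selects points from a random translate of a lattice and from a random translate of its dual. Each selection has the second moments of a Poisson process, while their cross-covariance is proportional to $\cos(2\pi\langle x,y\rangle)$. Appendices A.4 and A.5 give the proof.

## 5 COMPARISON WITH THE EXISTING GUARANTEE

Our results are theoretical, so we compare rates rather than report experiments.

**Table 1:** Minimax error from exact marginals, for constant $\kappa\ge2$, fixed $K$ and sufficiently small constant $\rho$. The last column omits logarithmic factors.

| Forget budget | $\beta$ | $d=3,4$ | $d=5$ | Fixed $d\ge6$ | $d\ge\log_2N+2$ |
|---|---|---|---|---|---|
| $V\asymp N$ | $N^{-1}$ | $N^{-1}$ | $N^{-1}\log N$ | $N^{-\frac{d+1}{2d-4}}$ | $N^{-1/2}$ |
| $V\asymp\sqrt N$ | $N^{-3/2}$ | $N^{-1}$ | $N^{-1}\log N$ | $N^{-\frac{d+3}{2d-2}}$ | $N^{-1/2}$ |

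Three conclusions follow. (1) Replacing the LCUO target can improve the worst-case error by at most a constant in fixed dimension, and by at most $O(\sqrt{\log N})$ in high dimension. (2) Better detector output can improve it polynomially. Pairwise likelihoods determine $\pi_{j|i}$, and using these as retention weights gives error at most $2\sqrt2\beta/\rho^2$ on conditionally regular instances, by the existing guarantee. (3) Our hard instances have two classes, so the error lies in the training label probability. The second stage of UADU preserves this coordinate of the target and therefore inherits the error.

## 6 CONCLUSION

Exact sample-wise likelihoods do not give the accuracy that exact conditional likelihoods give. Under bounded covariance and reference weight of order $N$, the best dimension-free exponent of $\beta$ falls from $1$ to $1/3$. In fixed dimension, the LCUO target is minimax optimal up to constants, and the rate changes at dimension five.

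These are worst-case statements about the reference-based target, not about distance to a retrained network. Two questions remain open: the factor $\sqrt{\log(2W)}$ in Theorem 4.3, and the rate on conditionally regular instances when $d\ge6$ is fixed and $V=o(N)$.

## REFERENCES

Scott Aaronson. BQP and the polynomial hierarchy. In *STOC*, 2010.

Nima Anari, Kuikui Liu, and Shayan Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. In *FOCS*, 2020.

Anonymous. Machine unlearning under an uncertain forget set via distributional optimization. Under review at ICLR 2027, 2026.

Francis Bach. Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research*, 18(19), 2017.

Louay Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM Journal on Computing*, 38, 2009.

Andriy Bondarenko, Danylo Radchenko, and Maryna Viazovska. Optimal asymptotic bounds for spherical designs. *Annals of Mathematics*, 178, 2013.

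Jean Bourgain, Joram Lindenstrauss, and Vitali Milman. Approximation of zonoids by zonotopes. *Acta Mathematica*, 162, 1989.

Yinzhi Cao and Junfeng Yang. Towards making systems forget with machine unlearning. In *IEEE Symposium on Security and Privacy*, 2015.

Bernard Chazelle and Joel Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica*, 10, 1990.

Xiwei Cheng, Ilan Shomorony, and Han Zhao. Retain-forget limits and tradeoffs in machine unlearning with partial information. arXiv:2612.40003, 2026.

Daniel El-Baz, Jens Marklof, and Ilya Vinogradov. The distribution of directions in an affine lattice: two-point correlations and mixed moments. *International Mathematics Research Notices*, 2015.

Shashwat Goel, Ameya Prabhu, Philip Torr, Ponnurangam Kumaraguru, and Amartya Sanyal. Corrective machine unlearning. *Transactions on Machine Learning Research*, 2024.

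Alex Iosevich and Steven Senger. Sharpness of Falconer's $(d+1)/2$ estimate. *Annales Academiae Scientiarum Fennicae Mathematica*, 41, 2016.

Jean-Louis Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31, 1979.

Paul Leopardi. Diameter bounds for equal area partitions of the unit sphere. *Electronic Transactions on Numerical Analysis*, 35, 2009.

Jiří Matoušek. Cutting hyperplane arrangements. *Discrete & Computational Geometry*, 6, 1991.

Jiří Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Mathematica*, 177, 1996.

Luka Radić, Vikrant Singhal, and Amartya Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.

Carl Ludwig Siegel. A mean value theorem in geometry of numbers. *Annals of Mathematics*, 46, 1945.

Jonathan W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.

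Andreas Strömbergsson and Anders Södergren. On a mean value formula for multiple sums over a lattice and its dual. arXiv:2211.05454, 2022.

Jingyi Xie, Linjun Zhang, and Sai Li. Efficient machine unlearning with minimax optimality. arXiv:2604.05669, 2026.

## A PROOFS

Write $n_*=N/\kappa$ and $\nu_*=V/\kappa$, so that $1\le\nu_*\le n_*$. We use $\circ$ for the entrywise product and $\langle A,B\rangle=\sum_{ij}A_{ij}B_{ij}$.

### A.1 Linearization

**Lemma A.1.** *Under Assumptions 4.1 and 4.2,*

$$\frac1\sigma\sum_{i:\,p_i>0}\big\|p_i(\bar{\mathbf q}_i-\mathbf q_i^{\rm f})-\mathbf L_i\big\|_2\le\frac{3\kappa}{\rho^2N}.$$

*Proof.* Fix $i$ with $p_i>0$. Put $S=Z_i^{-1}\sum_{j\ne i}s_{ij}(1-F_j)$ and

$$\mathbf T=S(\mathbf Q_i-\mathbf q_i^{\rm f})=-Z_i^{-1}\sum_{j\ne i}s_{ij}(F_j-p_j)(\mathbf q_j-\mathbf q_i^{\rm f}).$$

Then $\mathbb E[F_i\mathbf T]=\mathbf L_i$, and

$$\mathbf Q_i-\mathbf q_i^{\rm f}=\mathbf T+(1-S)\mathbf T+(1-S)^2(\mathbf Q_i-\mathbf q_i^{\rm f}).$$

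The simplex has diameter $\sqrt2$. Assumption 4.2 therefore gives $\mathbb E(1-S)^2\le\kappa\sigma/Z_i^2$ and $\mathbb E\|\mathbf T\|_2^2\le2\kappa\sigma/Z_i^2$. Multiply the last display by $F_i\le1$ and take expectations. By Cauchy–Schwarz, its last two terms contribute at most $2\sqrt2\kappa\sigma/(\rho N)^2$ in norm. Sum over $i$. □

For the upper bounds, restrict all matrices to indices with $p_i>0$, since the other rows and columns of $\Sigma$ vanish. Choose a unit vector $\theta_i$ in the direction of $\sum_j\Sigma_{ij}s_{ij}(\mathbf q_j-\mathbf q_i^{\rm f})$, and put $G_{ij}=\langle\theta_i,\mathbf q_j-\mathbf q_i^{\rm f}\rangle$. Then $|G_{ij}|\le\sqrt2$. The terms with $j=i$ have total norm at most $\sqrt2\sigma$, so Lemma A.1 yields

$$\mathcal E(\mathbf q^{\rm f})\le\frac{\langle\Sigma,s\circ G\rangle}{\rho N\sigma}+\frac{5\kappa}{\rho^2N}.\tag{6}$$

Let $\Pi=\operatorname{diag}(p_i)$. Denote by $\|B\|_*$ and $\|B\|_F$ the trace and Frobenius norms of the *weighted* matrix $\Pi^{1/2}B\Pi^{1/2}$. The matrix $\Pi^{-1/2}\Sigma\Pi^{-1/2}$ has eigenvalues in $[0,\kappa]$ and trace at most $N$. Hence

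$$|\langle\Sigma,B\rangle|\le\min\big\{\kappa\|B\|_*,\ \sqrt{\kappa N}\|B\|_F\big\},\qquad \|B\|_*\le\sqrt{\operatorname{rank}B}\,\|B\|_F.\tag{7}$$

Entrywise multiplication by a matrix of inner products of vectors in a unit ball does not increase the trace norm. For a rank-one matrix, this holds because the trace norm of a product is at most the product of the Frobenius norms. The general case follows by singular value decomposition. Since $G$ is a difference of two such inner product matrices,

$$|\langle\Sigma,B\circ G\rangle|\le2\kappa\|B\|_*.\tag{8}$$

### A.2 Construction of Hard Instances

All hard instances use $\mathbb R^d=\mathbb Re_0\oplus\mathbb R^{d-1}$. A sample with unit *direction* $u\in\mathbb R^{d-1}$ has feature $(e_0+u)/\sqrt2$ if its label is 1, and $(-e_0+u)/\sqrt2$ if its label is 2. The classifier weights are opposite multiples of $e_0$, scaled so that softmax assigns probability $3/4$ to the training label. Then $h^\perp=u$, and directions $u,v$ have similarity $[\langle u,v\rangle]_+/\sqrt2$.

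An estimator has the same input under two laws $\mathbb P_0,\mathbb P_1$ with equal marginals. If both satisfy the assumptions, the triangle inequality gives

$$\mathcal E^*\ge\frac1{2\sigma}\sum_{i:\,p_i>0}p_i\|\bar{\mathbf q}_i(\mathbb P_1)-\bar{\mathbf q}_i(\mathbb P_0)\|_2.\tag{9}$$

**Lemma A.2.** *If $d\ge2$ and $\rho\le1/3$, conditionally regular instances force error at least $\kappa/(128N)$.*

*Proof.* Let $r=\max\{1,\lfloor\kappa/4\rfloor\}$, so that $\kappa/8\le r\le\min\{\kappa/2,N/4\}$. Give all samples the same direction. A fair bit $X$ determines whether a group of $r$ samples with label 1 is forgotten. A fair bit $Y$ does the same for $r$ samples with label 2. The remaining samples have label 1 and are always retained.

Under $\mathbb P_1$ take $X=Y$, and under $\mathbb P_0$ take them independent. At most $2r\le\kappa\le V$ samples are ever forgotten, and the retained weight is at least $N/(2\sqrt2)$. Both laws therefore satisfy the assumptions and are conditionally regular. Given $X=1$, the first target coordinate is $3/4$ under $\mathbb P_1$ and $3/4-r/(4(N-r))$ under $\mathbb P_0$. Equation (9) gives the bound $r/(16N)$. □

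A *pair system* of size $n$ consists of unit vectors $u_a,v_b\in\mathbb R^{d-1}$ and random bits $X_a,Y_b$, for $a,b\in[n]$. The bits have a common mean $p>0$, and their joint covariance is at most 20 times its diagonal. Its *mass* and *gain* are

$$\nu=np,\qquad\gamma=\frac1\nu\Big|\sum_{a,b}\operatorname{Cov}(X_a,Y_b)[\langle u_a,v_b\rangle]_+\Big|.$$

The system is *regular* if at most $4\nu$ bits ever equal 1 and, conditional on any one bit being 1, the covariance remains at most 20 times its diagonal.

**Lemma A.3.** *Consider a pair system with $n\le n_*/2$ and $\nu\le\nu_*/2$. Let $A$ be a set of at most $N/2$ unit vectors such that $|A|^{-1}\sum_{z\in A}[\langle w,z\rangle]_+\ge6\rho_0$ for every vector $w$ of the system. Then, for $\rho\le\rho_0$,*

$$\mathcal E^*\ge\frac\kappa N(c\gamma-C),$$

*where $c,C>0$ depend only on $\rho_0$. If the system is regular, the instances used are conditionally regular.*

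*Proof.* **Step 1: The two laws.** Multiply each bit by an independent Bernoulli variable of mean $\tau=1/20$. If $\Sigma_0$ is the old covariance and $D_0,D_1$ are the old and new diagonals, the new covariance is

$$\tau^2(\Sigma_0-D_0)+D_1\preceq19\tau^2D_0+D_1\preceq2D_1,$$

because $\tau D_0\preceq D_1$.

Let $r=\lfloor\kappa/2\rfloor$. For each $a$, create $r$ samples with label 1 and direction $u_a$, all forgotten exactly when the thinned $X_a$ equals 1. Do the same for $v_b,Y_b$ with label 2. Duplication multiplies the covariance constant by at most $r$, so Assumption 4.2 holds. Also, $\sigma=2r\tau\nu\le V$.

At least $N/2$ samples remain. They have label 1, are never forgotten, and use each direction in $A$ at least $N/(4|A|)$ times. They supply similarity weight at least $\rho_0N$ to every sample that can be forgotten. This defines $\mathbb P_1$. Obtain $\mathbb P_0$ by making the vectors $X$ and $Y$ independent while keeping their individual laws. This deletes the off-diagonal covariance blocks and preserves all bounds.

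For a regular system, the same thinning and duplication calculation applies after conditioning on a forgotten sample, under either law. Moreover, at most $4r\nu\le V$ samples are ever forgotten. This proves conditional regularity.

**Step 2: Separation.** Let $i$ be a copy of $u_a$. Since $Z_i\le N$ and label 1 has weight at least $\rho_0N$, we have $q_{i,1}^{\rm f}-1/4\ge\rho_0/2$. The first coordinate of $\mathbf L_i(\mathbb P_1)-\mathbf L_i(\mathbb P_0)$ is

$$\frac{q_{i,1}^{\rm f}-1/4}{Z_i}\cdot\frac{r\tau^2}{\sqrt2}\sum_b\operatorname{Cov}(X_a,Y_b)[\langle u_a,v_b\rangle]_+.$$

The absolute values sum to at least $\rho_0r^2\tau^2\nu\gamma/(2\sqrt2N)$. Apply Lemma A.1 with $\rho_0$ to both laws, and then use Equation (9) and $r\ge\kappa/4$. □

In the lower bounds below, Lemma A.2 covers the range where $W$ or the claimed gain is bounded by a constant. We may therefore assume that these quantities are sufficiently large, and absorb the term $C$ in Lemma A.3.

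### A.3 Proof of Theorem 4.3

*Proof.* **Step 1: Upper bound.** Use the Chebyshev expansion

$$[t]_+=\frac t2+\frac1\pi+\frac2\pi\sum_{k\ge1}\frac{(-1)^{k+1}}{4k^2-1}T_{2k}(t),\qquad|t|\le1.$$

Its truncation $g_L$ at $k=L\ge0$ has uniform error at most $1/(\pi(2L+1))$. By the three-term recurrence, the absolute coefficients of $T_k$ sum to at most $3^k$. Those of $g_L$ thus sum to at most $2\cdot9^L$.

Let $t_{ij}=\langle h_i^\perp,h_j\rangle$. The all-ones matrix has weighted trace norm $\sigma$, so every entrywise power of $t$ has weighted trace norm at most $\sigma$. Equation (8) gives

$$\langle\Sigma,s\circ G\rangle\le4\cdot9^L\kappa\sigma+\frac1{2L+1}\sum_{i,j}|\Sigma_{ij}|.$$

Equation (7), applied to the sign matrix of $\Sigma$, bounds the last sum by $\sigma\sqrt{\kappa N}$. Since $\mathbb EF_iF_j\ge0$, we also have

$$|\Sigma_{ij}|\le\Sigma_{ij}+2p_ip_j.\tag{10}$$

This bounds the same sum by $\kappa\sigma+2\sigma^2\le3V\sigma$. It is therefore at most $3\kappa\sigma W$. Take $L=\lfloor\frac12\log_9W\rfloor$ and apply Equation (6).

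**Step 2: A code and its dual.** Let $k$ be the largest integer with $2^k\le W/2$. Choose a uniformly random $k$-dimensional subspace $\mathcal C\subset\mathbb F_2^{2k}$. For nonzero $x,y$, set

$$X_x=\mathbf 1\{x\in\mathcal C\},\qquad Y_y=\mathbf 1\{y\in\mathcal C^\perp\}.$$

Then $n=4^k-1\le n_*/2$, $p=1/(2^k+1)$ and $\nu=2^k-1\le\nu_*/2$.

Consider the membership bits of a uniform subspace of fixed dimension, in a binary space with $n'\ge3$ nonzero vectors. Their sum is constant, and all distinct pairs have the same law. Their covariance is consequently at most $n'/(n'-1)\le3/2$ times its diagonal. A positive semidefinite matrix with two blocks is at most twice its block-diagonal part, so $(X,Y)$ has covariance constant at most 3.

Given $X_x=1$, the quotient $\mathcal C/\langle x\rangle$ is a uniform subspace. The other $X$ bits are its membership bits, each repeated twice. The dual $\mathcal C^\perp$ is a uniform $k$-dimensional subspace of $x^\perp$. The conditional covariance constant is thus at most 6. Conditioning on $Y_y=1$ is symmetric. Exactly $2\nu$ bits equal 1, so the system is regular.

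Let $T=\sum_lx_ly_l$, computed over the integers. If $T$ is odd, then $\mathbb EX_xY_y=0$. If $T$ is even, then

$$\mathbb EX_xY_y=p\,\frac{2^k-1}{2^{2k-1}-1}=p^2\Big(2+\frac1{2^{2k-1}-1}\Big).$$

Hence $\operatorname{Cov}(X_x,Y_y)=p^2\big((-1)^T+O(4^{-k})\big)$.

**Step 3: The rectifier detects parity.** For independent uniform $x,y\in\{0,1\}^{2k}$, we have $T\sim\operatorname{Bin}(2k,1/4)$. Its mode $t_0\le k$ has probability at least $c/\sqrt k$, by Chebyshev's inequality. The function $f(t)=\mathbb E\big[(-1)^T[T-t]_+\big]$ satisfies

$$f(t_0+1)-2f(t_0)+f(t_0-1)=(-1)^{t_0}\mathbb P(T=t_0).$$

Some integer $t$ with $|t|\le2k$ therefore has $|f(t)|\ge c/(4\sqrt k)$. Define vectors in $\mathbb R^{2k+3}$ by

$$u_x=\Big(\frac x{\sqrt{8k}},\ \frac12,\ *,\ 0\Big),\qquad v_y=\Big(\frac y{\sqrt{8k}},\ -\frac t{4k},\ 0,\ *\Big),$$

where each $*\ge1/\sqrt2$ is chosen to make the norm 1. Then $\langle u_x,v_y\rangle=(T-t)/(8k)$. Pairs with $x=0$ or $y=0$ form an $O(4^{-k})$ fraction of all pairs, so

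$$\gamma=\frac{p^216^k}{\nu}\Big|\frac{f(t)}{8k}+O(4^{-k})\Big|\ge c'\,2^kk^{-3/2}$$

for large $k$. The construction fits because $2k+4\le2\log_2W+2\le d$. Apply Lemma A.3 with $\rho_0=1/20$, taking $A$ to be the last two coordinate vectors of $\mathbb R^{2k+3}$. □

### A.4 Proof of Theorem 4.4

Set $m=d-2$. Constants may now depend on $d,K,\rho$. We use the following published facts.

**Cuttings** (Chazelle & Friedman, 1990; Matoušek, 1991). Given finitely many weighted hyperplanes in $\mathbb R^m$ and $r\ge1$, the space can be covered by $O(r^m)$ closed, full-dimensional, possibly unbounded simplices. The hyperplanes meeting the interior of any one simplex carry at most a $1/r$ fraction of the total weight.

**Designs** (Bondarenko et al., 2013). For every $n\ge C_mt^m$, there are $n$ points on $S^m$ whose average integrates all polynomials of degree at most $t$ exactly.

**Harmonics** (see Bach, 2017, Appendix D). Let $m\ge2$, and let $\omega$ be the uniform probability measure on $S^m$. The harmonics of degree $\ell\ge1$ have dimension $N_\ell\asymp\ell^{m-1}$. An orthonormal basis satisfies $\sum_k\varphi_{\ell k}(u)\varphi_{\ell k}(v)=N_\ell P_\ell(\langle u,v\rangle)$, where $P_\ell(1)=1$. The numbers $\lambda_\ell=\int[\langle u,v\rangle]_+P_\ell(\langle u,v\rangle)\,d\omega(v)$ satisfy $|\lambda_\ell|\asymp\ell^{-(m+3)/2}$ for even $\ell\ge2$.

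*Proof.* **Step 1: Low-rank approximation.** For each label, the vectors $h_i^\perp$ lie in a space of dimension $m+1$. Fix orthonormal coordinates there. Group the rows by label and by the position and sign of a largest coordinate. There are at most $2K(m+1)$ groups. Within a group,

$$s_{ij}=a_i[f_j(z_i)]_+,$$

where $0<a_i\le1$, $z_i\in[-1,1]^m$, and $f_j$ is affine and 1-Lipschitz.

Fix $\delta=2^{-k}$ with $k\ge0$. Give weight $p_j/\sigma$ to $\{f_j=0\}$ whenever $f_j$ is nonconstant. Give weight $\delta$ to each axis-parallel hyperplane of the grid of spacing $\delta$ on $[-1,1]^m$. The total weight is at most $1+3m$. Take a cutting of size $O(\delta^{-m})$ in which each interior is met by weight at most $\delta/2$. No grid hyperplane meets an interior. The simplices contained in the cube therefore cover it and have diameter at most $\delta\sqrt m$.

Assign each $z_i$ to one such simplex containing it. Let $c^\delta_{ij}=1$ if the hyperplane $\{f_j=0\}$ meets its interior, and let $c^\delta_{ij}=0$ otherwise. Put $s^\delta_{ij}=s_{ij}(1-c_{ij}^\delta)$. If $c_{ij}^\delta=0$, then $[f_j]_+$ is affine on the simplex. If $c_{ij}^\delta=1$, then $s_{ij}\le\delta\sqrt m$. Combining the groups,

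$$\operatorname{rank}s^\delta,\ \operatorname{rank}c^\delta\le C\delta^{-m},\qquad0\le s-s^\delta\le C\delta c^\delta,\qquad\sum_jp_jc^\delta_{ij}\le\delta\sigma,$$

where the middle inequalities are entrywise. In particular, $\|c^\delta\|_F\le\sigma\delta^{1/2}$ and $\|s-s^\delta\|_F\le C\sigma\delta^{3/2}$. Start from $\|s^1\|_*\le C\sigma$ and apply the rank inequality in Equation (7) to the differences between consecutive scales. This gives

$$\|s^\delta\|_*\le C\sigma\Phi(\delta),\qquad\Phi(2^{-k})=\sum_{l=0}^k2^{l(m-3)/2}.$$

**Step 2: Upper bound.** By Equation (7), the residual $|\langle\Sigma,(s-s^\delta)\circ G\rangle|$ is at most $C\kappa\sigma\sqrt{n_*}\,\delta^{3/2}$. By Equations (10) and (7), it is also at most

$$C\delta\big(\langle\Sigma,c^\delta\rangle+2\delta\sigma^2\big)\le C\kappa\sigma\big(\delta^{(3-m)/2}+\nu_*\delta^2\big).$$

Since $\delta^{(3-m)/2}\le\Phi(\delta)$, Equations (6) and (8) yield

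$$\mathcal E(\mathbf q^{\rm f})\le\frac{C\kappa}N\Big(\Phi(\delta)+\min\big\{\sqrt{n_*}\,\delta^{3/2},\ \nu_*\delta^2\big\}\Big).$$

For $m\le3$, choose $\delta\asymp\nu_*^{-1/2}$. The bracket is $O(1)$ if $m\le2$ and $O(\log(2\nu_*))$ if $m=3$. For $m\ge4$, the choice $\delta\asymp n_*^{-1/m}$ gives $O(n_*^{(m-3)/(2m)})$, and the choice $\delta\asymp\nu_*^{-2/(m+1)}$ gives $O(\nu_*^{(m-3)/(m+1)})$. These are the bounds in Equation (5).

**Step 3: Conditionally regular lower bounds.** Lemma A.2 settles $m\le2$. For $m\ge3$, we use Lemma A.3 with $A=\{\pm e_1,\dots,\pm e_{m+1}\}$ and $\rho_0=1/(12d)$. This is permitted because $\sum_{z\in A}[\langle w,z\rangle]_+=\|w\|_1\ge1$ for every unit vector $w$.

Let $n=\lfloor\nu_*/2\rfloor$, and let $u_1,\dots,u_n$ be a design of degree $2L$ with $L\asymp n^{1/m}$. Put $v_b=Ou_b$ for a uniformly random rotation $O$, and let $B_{ab}=[\langle u_a,v_b\rangle]_+$. Harmonics of degree at most $L$ remain orthonormal on both designs. Hence the matrix

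$$J_{ab}=\frac1n\sum_{\ell\le L}\operatorname{sign}(\lambda_\ell)N_\ell P_\ell(\langle u_a,v_b\rangle)$$

has operator norm at most 1. Each $v_b$ is uniform, so $\mathbb E_O\langle J,B\rangle=n\sum_{\ell\le L}N_\ell|\lambda_\ell|$. Fix $O$ attaining at least this value.

Let $H_{ab}=\sin(\pi J_{ab}/4)$. The operator norm is submultiplicative under entrywise products, so $\|H\|_{\rm op}\le\sinh(\pi/4)<1$. There are therefore two standard Gaussian vectors with cross-covariance $H$. Let $X_a,Y_b$ indicate their positive coordinates. By the arcsine identity, the corresponding signs have cross-correlations $J_{ab}/2$ and joint covariance at most $\frac32I$.

The law of the signs is invariant under a global sign change, so conditioning on one sign preserves their second moments. The conditional covariance is thus still at most $\frac32I$, and every other sign has conditional variance at least $3/4$. The system is therefore regular, with mass $n/2$ and gain

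$$\gamma=\frac{\langle J,B\rangle}{4n}\ge c\sum_{2\le\ell\le L,\ \ell\text{ even}}\ell^{(m-5)/2}.$$

This is at least $c\log(2\nu_*)$ for $m=3$, and at least $c\nu_*^{(m-3)/(2m)}$ for $m\ge4$.

**Step 4: The remaining lower bound.** For $m\ge4$, apply Proposition A.4 below with $n=\lfloor n_*/2\rfloor$ and $R=c\min\{n_*^{1/(2m)},\nu_*^{1/(m+1)}\}$. For small enough $c$, the size condition holds and the mass is at most $\nu_*/2$. The gain is at least a constant times $\Gamma_d$, so Lemma A.3 completes the proof. □

### A.5 The Lattice Construction

**Proposition A.4.** *For each $m\ge4$, there are constants $R_0,C_0,c>0$ with the following property. If $R\ge R_0$ and $n\ge C_0R^{2m}$, there is a pair system of size $n$ on $S^m$ with mass $\nu\asymp R^{m+1}$ and gain at least $cR^{m-3}$.*

We use two further facts. First, a random lattice $\Lambda\subset\mathbb R^{m+1}$ of covolume one, drawn from the invariant probability measure, satisfies $\mathbb E\sum_{z\in\Lambda\setminus0}f(z)=\int f$ for nonnegative measurable $f$ (Siegel, 1945). Its dual $\Lambda^*$ has the same law. Second, for every $n$, the sphere $S^m$ can be partitioned into $n$ cells of equal measure and diameter $O(n^{-1/m})$ (Leopardi, 2009).

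*Proof.* **Step 1: Two coupled point processes.** Given $\Lambda$, independently choose $x_0$ and $y_0$ uniformly from fundamental domains of $\Lambda$ and $\Lambda^*$, and $\theta$ uniformly from $[0,1]$. Select the points $x\in x_0+\Lambda$ and $y\in y_0+\Lambda^*$ independently, with respective probabilities

$$\frac{1+\cos2\pi(\langle x,y_0\rangle+\theta)}2,\qquad\frac{1-\cos2\pi(\langle x_0,y-y_0\rangle-\theta)}2.$$

Each process has intensity $1/2$. Averaging over $\theta$, two distinct points $x,x+z$ are both selected with probability $\frac14(1+\frac12\cos2\pi\langle z,y_0\rangle)$. Since $z\in\Lambda\setminus0$, averaging over $y_0$ removes the cosine. Averaging over $x_0$ and applying Siegel's formula shows that the pair intensity is $1/4$. The same argument applies to the second process, with $x_0$ and $y_0$ exchanged.

For a pair $x,y$, the two phases sum to $\langle x,y\rangle$ modulo 1, because $\langle x-x_0,y-y_0\rangle\in\mathbb Z$. Averaging over $\theta$ and then over the shifts gives the cross intensity

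$$\tfrac14\big(1-\tfrac12\cos2\pi\langle x,y\rangle\big).\tag{11}$$

Keep each selected point $z$ independently with probability $w(z/R)$, where $w(z)=|z|e^{-\pi|z|^2}$, and replace it by $\hat z=z/|z|$. We obtain random counting measures $\xi,\xi'$ on $S^m$. Both have mean $\nu_0\omega$, where $\nu_0=\frac12R^{m+1}\int w$. The constant pair intensities imply

$$\operatorname{Var}\Big(\int f\,d\xi\Big)=\operatorname{Var}\Big(\int f\,d\xi'\Big)=\nu_0\int f^2d\omega.\tag{12}$$

By Equation (11), the signed measure $\mathbb E[\xi\otimes\xi']-\nu_0^2\,\omega\otimes\omega$ has density at most $\nu_0^2/2$ in absolute value. Write $\mathcal K(\phi)$ for the integral of $\phi(\langle u,v\rangle)$ against this measure.

**Step 2: Correlation with the rectifier.** We have

$$\mathcal K([\cdot]_+)=-\frac18\iint w(x/R)\,w(y/R)\,[\langle\hat x,\hat y\rangle]_+\cos(2\pi\langle x,y\rangle)\,dx\,dy.$$

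Rescale both variables by $R$ and integrate over the components of $y$ orthogonal to $x$. This gives

$$\mathcal K([\cdot]_+)=-\frac{R^{2m+2}}8\int w(x)\,I(R^2|x|)\,dx,\qquad I(z)=\int_0^\infty te^{-\pi t^2}\cos(2\pi zt)\,dt.$$

Two integrations by parts show that $z^2I(z)$ is bounded and tends to $-1/(4\pi^2)$ as $z\to\infty$. Since $w(x)/|x|^2$ is integrable, dominated convergence gives a constant $c_1>0$ such that, for large $R$,

$$\mathcal K([\cdot]_+)\ge M:=c_1\nu_0^2R^{-4}.\tag{13}$$

**Step 3: Isolating the kink.** Fix an even smooth probability density supported in $[-1,1]$. For $0<\eta\le1$, let $g_\eta$ be the convolution of $[\cdot]_+$ with this density rescaled to $[-\eta,\eta]$. The function $\psi_\eta=g_\eta-[\cdot]_+$ is 1-Lipschitz, takes values in $[0,\eta]$, and vanishes outside $[-\eta,\eta]$. We claim that

$$g_\eta=\sum_\ell a_\ell P_\ell,\qquad\sum_\ell|a_\ell|\le C\eta^{-(m-3)/2}.\tag{14}$$

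Use the $L^2$ norm for the law of $\langle u,v\rangle$ under $\omega$, which has bounded density. The operator $\mathcal Lg=(1-t^2)g''-mtg'+mg$ is the spherical Laplacian plus $m$. It is self-adjoint and multiplies $P_\ell$ by $-(\ell-1)(\ell+m)$. It annihilates $t$, so $\mathcal L^mg_\eta$ is supported in $[-\eta,\eta]$, where it is $O(\eta^{1-2m})$.

For dyadic $L\ge2$, let $E_L$ be the projection onto degrees $L\le\ell<2L$. The preceding facts give

$$\|E_Lg_\eta\|_2\le CL^{-2m}\eta^{3/2-2m}.$$

When $L\le1/\eta$, apply this to $g_{1/L}$ and use $\|g_\eta-g_{1/L}\|_2\le CL^{-3/2}$ to obtain $\|E_Lg_\eta\|_2\le CL^{-3/2}$. Since $\|P_\ell\|_2^2=1/N_\ell$, Cauchy–Schwarz gives $\sum_{L\le\ell<2L}|a_\ell|\le CL^{m/2}\|E_Lg_\eta\|_2$. Summing over $L$ and adding the bounded coefficients $a_0,a_1$ proves Equation (14).

Each $P_\ell(\langle u,v\rangle)$ is an inner product of unit vectors depending on $u$ and $v$ respectively. Cauchy–Schwarz and Equation (12) therefore give $|\mathcal K(P_\ell)|\le\nu_0$. In the same way, every pair system of mass $\nu$ satisfies $|\sum_{a,b}\operatorname{Cov}(X_a,Y_b)P_\ell(\langle u_a,v_b\rangle)|\le20\nu$.

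Set $\eta=C_1R^{-2}$. As $M\asymp\nu_0R^{m-3}$ and $m\ge4$, we can fix $C_1$ so large that

$$|\mathcal K(g_\eta)|\le M/8,\qquad\Big|\sum_{a,b}\operatorname{Cov}(X_a,Y_b)\,g_\eta(\langle u_a,v_b\rangle)\Big|\le M/8\tag{15}$$

for every pair system of mass at most $2\nu_0$. Equation (13) now gives $\mathcal K(\psi_\eta)\le-7M/8$.

**Step 4: Discretization.** Partition $S^m$ into $n$ equal cells of diameter at most $\delta=Cn^{-1/m}$, and choose $u_a=v_a$ in cell $a$. Let $\xi_a,\xi'_a$ be the cell counts, with common mean $\mu=\nu_0/n$. Put $\psi_{ab}=\psi_\eta(\langle u_a,v_b\rangle)$.

For large $C_0\ge1$, we have $\delta\le\eta$. Moving $u,v$ to their representatives then changes $\psi_\eta(\langle u,v\rangle)$ by at most $2\delta\,\mathbf 1\{|\langle u,v\rangle|\le3\eta\}$. The total change in $\mathcal K(\psi_\eta)$ is at most $C\nu_0^2\delta\eta$. Increasing $C_0$ makes this at most $M/8$, so

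$$\sum_{a,b}(\mathbb E\xi_a\xi'_b-\mu^2)\psi_{ab}\le-3M/4.\tag{16}$$

If $\psi_{ab}\ne0$, cell $b$ lies in the band $|\langle u_a,v\rangle|\le2\eta$. Every row and column of $(\psi_{ab})$ thus sums to at most $Cn\eta^2$.

**Step 5: From counts to bits.** Below, $o(\cdot)$ refers to $R\to\infty$, uniformly in $n\ge C_0R^{2m}$. List the $2n$ counts as $z_l$, and let $e_l=[z_l-1]_+$. The constant pair intensity gives $\mathbb Ez_l(z_l-1)=\mu^2$, so

$$\mathbb P(e_l>0)\le\mathbb Ee_l\le\mathbb Ee_l^2\le\mu^2.$$

Let $\mathcal G$ be the event that at most $1/\mu$ of the $e_l$ are positive. Since $\mu=O(R^{1-m})$, Markov's inequality gives

$$\chi:=\mathbb P(\mathcal G^c)\le2\nu_0\mu^2=O(R^{3-m})=o(1).$$

Consider the bits $z'_l=z_l-e_l$ under the law conditioned on $\mathcal G$. Their means $m_l$ are at most $p:=\mu/(1-\chi)$. Equation (12) gives $\mathbb E(\sum_lz_l)^2\le4\nu_0^2+4\nu_0$, and hence

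$$\sum_lm_l\ge2\nu_0-\sqrt{\chi(4\nu_0^2+4\nu_0)}-2\nu_0\mu=(2-o(1))\nu_0.$$

For $f\in\mathbb R^{2n}$, Equation (12) also gives $\operatorname{Var}(\sum f_lz_l)\le2\mu\|f\|_2^2$. On $\mathcal G$, Cauchy–Schwarz gives $(\sum f_le_l)^2\le\mu^{-1}\sum f_l^2e_l^2$. Therefore

$$\operatorname{Var}\Big(\sum_lf_lz'_l\ \Big|\ \mathcal G\Big)\le\frac{2(2\mu+\mu)}{1-\chi}\|f\|_2^2=6p\|f\|_2^2.$$

To equalize the means, take independent bits $\zeta_l$ of mean $r_l=(p-m_l)/(1-m_l)$. Then $r_l\le p$ and $\sum_lr_l=o(\nu_0)$. Let $X_a,Y_b$ be the bits $\max\{z'_l,\zeta_l\}$ for the first and second process respectively. Each has mean $p$. Given $z'$, they are independent, with means $r_l+(1-r_l)z'_l$ and variances at most $p$. Their covariance is thus at most $7pI\preceq20p(1-p)I$. They form a pair system of mass $\nu=\nu_0/(1-\chi)\le2\nu_0$.

**Step 6: The gain survives.** Write $r_a$ and $r'_b$ for the values of $r_l$ on the two sides. Since $z'_l\le z_l$ and $\mathbb E\xi_a\xi'_b\le\frac32\mu^2$,

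$$\mathbb EX_aY_b\le\frac{\mathbb E\xi_a\xi'_b}{1-\chi}+p(r_a+r'_b)\le\mathbb E\xi_a\xi'_b+3\chi\mu^2+p(r_a+r'_b).$$

Now use $\psi_{ab}\ge0$, $p\ge\mu$, Equation (16), and the row and column bounds. For large $R$,

$$\sum_{a,b}\operatorname{Cov}(X_a,Y_b)\psi_{ab}\le-3M/4+o(\nu_0^2\eta^2)\le-M/2.$$

Since $[\cdot]_+=g_\eta-\psi_\eta$, Equation (15) implies

$$\sum_{a,b}\operatorname{Cov}(X_a,Y_b)[\langle u_a,v_b\rangle]_+\ge3M/8.$$

The gain is at least $3M/(16\nu_0)\asymp R^{m-3}$. □
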